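\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,framed}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Rall}{R_{\mathrm{all}}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}

\title{Bandit learning over large classes of finite-state policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-state policy for the adversarial bandit problem chooses its action from its state, and updates its state from the reward it receives. Feige, Koren and Tennenholtz showed that sublinear regret over $T$ rounds is possible against $k$ such policies with $S$ states each, provided that $kS$ is somewhat below $\sqrt{\log T}$. With full information, in contrast, one can compete with all machines that have nearly $T$ states. We determine how large a class can be learned from bandit feedback. With $n$ actions, the answer is governed by the quantity $H=T/k+\log_n T$. For all $k\le e^{\sqrt T}$ and any fixed $\delta>0$, the minimax regret is $O(T\log\log H/\sqrt{\log H})$ if $S\le H^{1-\delta}$, and it is $\Omega(T)$ if $S\ge 16H+48$. Thus exponentially many policies can be learned, but once $k\ge T$ they can have only logarithmically many states.
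\par We then consider the class of \emph{all} $S$-state machines with two actions and binary rewards, which is the bandit analogue of universal finite-state prediction. Sublinear regret is possible for $S\le \log T/(5\log\log T)$ and impossible for $S\ge\log^{1+\delta}T$. Bandit feedback therefore reduces the number of states that one can compete with exponentially.
\end{abstract}

\section{Introduction}

The adversarial multi-armed bandit problem is a game of $T$ rounds with $n$ actions. Before the game, an adversary fixes rewards $r_t(a)\in[0,1]$. In round $t$ the algorithm plays an action $a_t$, and it receives and observes only $r_t(a_t)$. Usually the algorithm is compared with the best constant action.

Many natural decision rules are not constant. Consider a transmitter that picks one of two channels in each time slot and learns whether its packet got through. It might keep a channel until that channel fails three times in a row, or alternate between channels until one succeeds twice. Such rules are small automata driven by their own successes and failures, and one would like to do as well as the best of them.

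\citet{FKT} formalized this as follows. An $S$-state \emph{machine} consists of a map $f$ from states to actions and a map $g$ from (state, reward) pairs to states. A \emph{policy} $\pi$ is a machine with an initial state $s_1$. It plays $a^\pi_t=f(s_t)$ and moves to $s_{t+1}=g(s_t,r_t(a^\pi_t))$. Given a class $\Pi$ of $k$ policies, the algorithm tries to minimize
\[
\mathrm{Regret}:=\max_{\pi\in\Pi}\sum_{t=1}^T r_t(a^\pi_t)-\E\sum_{t=1}^T r_t(a_t).
\]
The difficulty is that once the algorithm deviates from a policy, it misses a reward that the policy saw, and so it no longer knows the policy's state.

\paragraph*{How rich can the class be?} If all rewards are revealed, every policy can be simulated, and exponential weights gives regret $O(\sqrt{T\log k})$ whatever $S$ is \citep{CBL}. With bandit feedback, the dependence on $k$ is still logarithmic if the recommendations of the policies are visible \citep{ACFS}. This logarithm is what lets one compete with an entire model class. For stateful policies under bandit feedback, two basic questions have, to our knowledge, remained open:
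\begin{enumerate}
\item For which $k$ and $S$ is sublinear regret possible? In particular, can $k$ exceed $T$?
\item For which $S$ can one compete with \emph{all} $S$-state policies?
\end{enumerate}

\paragraph*{Remark about the adversary.} The adversary is oblivious throughout: actions have no effect on later rewards. Our lower bounds therefore do not come from traps or hard-to-reach parts of an environment. Every reward that a policy collects is available to the algorithm in the same round.

\subsection{Previous work}

\paragraph*{Previous work on stateful policies (see Table~\ref{table}).} \citet{FKT} proved the regret bound $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$, and the lower bound $\Omega(T/\log^{3/2}T)$ for $k=S=n=3$. Their focus is on small classes, and their upper bound is vacuous once $kS\ge\sqrt{\log T}$. They point out that the EXP4 algorithm does not apply, because the advice of a policy is lost after a deviation. Competing with all finite-state machines goes back to \citet{FMG}, in the full-information problem of predicting a binary sequence. With two actions and binary rewards there are at most $(2S^2)^S$ distinct $S$-state policies, so full information allows any $S=o(T/\log T)$.

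\paragraph*{Previous work on episodic policy search.} In episodic reinforcement learning with horizon $h$, importance weighting of whole trajectories finds a good policy from about $n^h\log k$ episodes \citep{KMN}. Combination locks show that about $\min\{k,n^h\}$ episodes can be necessary \citep{KAL,Jia}, and \citet{Kwon} build such a lock out of high-order correlations between rewards. We use both ideas. Our problem, however, has no episodes and no resets. The main work is to show that the number of states plays the role of the horizon, in both the upper and the lower bound.

\begin{table}[ht]
\centering
\caption{When is sublinear regret possible? Here $H=T/k+\log_nT$ tends to infinity and $\delta>0$ is fixed. ``All policies'' refers to two actions and binary rewards. New results are in bold.}
\label{table}
\vspace{2mm}
\small
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Regret $o(T)$ if} & \textbf{Regret $\Omega(T)$ if}\\ \hline
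Full information, all policies & $S=o(T/\log T)$ & \\ \hline
Bandit, $k$ policies (earlier) & $kS=o(\sqrt{\log T}/(\log\log T)^2)$ & \\ \hline
Bandit, $k\le e^{\sqrt T}$ policies & $\pmb{S\le H^{1-\delta}}$ & $\pmb{S\ge 16H+48}$\\ \hline
Bandit, all policies & $\pmb{S\le \log T/(5\log\log T)}$ & $\pmb{S\ge\log^{1+\delta}T}$\\ \hline
\end{tabular}
\end{table}

\subsection{Our contributions}

In Section~\ref{sec:one}, we consider one machine whose state is unknown. We show that $S^{1+o(1)}$ rounds suffice to match its best starting state up to any fixed average error.

In Section~\ref{sec:classes}, we answer the first question: the largest learnable number of states is $H^{1\pm o(1)}$. In terms of rounds, a small constant average regret can be reached within $\min\{kS^{1+o(1)},\,n^{S^{1+o(1)}}\log k\}$ rounds, and cannot be reached within $\min\{kS/64,\,n^{S/64}\}$ rounds. So the dependence on $k$ can be made logarithmic, but only at an exponential price in $S$. We also bound the rate below the threshold. For instance, when $S$ and $n$ are large enough constants and $T\le k\le e^{\sqrt T}$, the minimax regret is $T/(\log\log T)^{\Theta(1)}$.

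In Section~\ref{sec:all}, we answer the second question: the threshold is $S=(\log T)^{1\pm o(1)}$.

\subsection{Notation}

Actions are labelled $0,\dots,n-1$, and $\log$ is the natural logarithm. We write $R(T,k,S,n)$ for the minimax regret of the hardest class of at most $k$ policies with at most $S$ states each. The class is known to the algorithm. We write $\Rall(T,S)$ for the minimax regret against all $S$-state policies, when $n=2$ and rewards lie in $\{0,1\}$. Implied constants are universal unless indicated by a subscript. A \emph{trajectory} of a machine on an interval of rounds is its run on that interval from an arbitrary state.

We use three standard guarantees for $B$ rounds of oblivious rewards in $[0,1]$ on $J$ arms. The expected regret of EXP3 is at most $\sqrt{2BJ\log J}$, and that of EXP4 with $k$ experts is at most $\sqrt{2BJ\log k}$ \citep[Theorems 3.1 and 4.2]{BCB}. The expected regret of INF is $O(\sqrt{BJ})$ \citep{AB}.

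\section{One machine: nearly linearly many rounds suffice}\label{sec:one}

This section proves the following theorem. For fixed $\eps$, its horizon is $S^{1+o(1)}$.

\begin{theorem}\label{thm:one}
Let $S\ge2$ and $1/\eps\ge2$ be integers, and put $\beta:=\eps^{-1}\log(\eps^{-1}\log 2S)$. There is a horizon
\[
\ell\le S\exp\big(O(\beta\sqrt{\log S}+\beta^2)\big),
\]
depending only on $S$ and $\eps$, such that every $S$-state machine has an $\ell$-round algorithm with the following guarantee. On every reward sequence, the algorithm's expected average reward is at least that of the machine's best trajectory minus $8\eps$.
\end{theorem}

Subsection~\ref{sub:framework} describes a recursive framework. Subsection~\ref{sub:step} analyzes one level of the recursion, and Subsection~\ref{sub:iterate} iterates it.

\subsection{Framework: players and samplers}\label{sub:framework}

Suppose first that the best trajectory earns a known amount $\theta$ in every round. We could guess a state, follow the machine while the average reward stays at least $\theta$, and otherwise guess again. Each attempt falls short by at most one round's reward, and about $S$ attempts are needed. \citet{FKT} use a threshold rule of this type, at a time scale on which the trajectory is nearly constant. Epochs that end when an observable budget runs out, followed by a restart with fresh randomness, are also used by \citet{AT}.

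With only $S^{1+o(1)}$ rounds, we cannot afford to look for one convenient scale. We instead use almost every scale to improve the chance of guessing the state. To do so, we build two procedures side by side.

Fix the machine and a number $A\ge 2$, and define $\alpha\in(0,1)$ by
\[
A^\alpha=1+\eps^2/4 .
\]
A \emph{pair} of length $\ell$ consists of two randomized $\ell$-round algorithms: a \emph{player} $\calP$, which tries to earn reward, and a \emph{sampler} $\calQ$, which outputs a state when it finishes. Given rewards for $\ell$ rounds and a trajectory on them, define:
\begin{itemize}
\item $G$, the trajectory's average reward minus the expected average reward of $\calP$;
\item $q$, the probability that $\calQ$ outputs the trajectory's state after the last round;
\item $V\in[0,\frac14]$, the empirical variance of the trajectory's $\ell$ rewards.
\end{itemize}
We call $(\calP,\calQ)$ an \emph{$(a,W)$-pair} if, for all rewards and all trajectories,
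\begin{equation}\label{eq:inv}
G\le a+(1+V)(Wq)^\alpha .
\end{equation}
Thus a trajectory that beats the player by much more than $a$ must be likely to be found by the sampler. Since $q\le1$, making $W$ small enough rules out such trajectories altogether.

\begin{lemma}\label{lem:step}
Let $a\ge3\eps$ and $0<\gamma\le\eps$. Put $M:=\lceil 2A/(\gamma\eps)\rceil$ and $N:=\lceil8/\gamma^4\rceil$. From an $(a,W)$-pair of length $\ell$, one can build an $(a+3\gamma,\,4W/A)$-pair of length $NM\ell\le 27A\gamma^{-6}\ell$.
\end{lemma}

The lemma shrinks $W$ by nearly the same factor by which it increases the length. This is what produces the exponent $1+o(1)$.

For the construction, divide the $NM\ell$ rounds into $N$ \emph{groups}, each made of $M$ \emph{units} of $\ell$ rounds. Let $\Theta:=\{0,\eps,\dots,1-\eps\}$. Every call below uses fresh randomness.

\begin{framed}
\noindent\textbf{Routine $\calT_\theta$, run on one group.} Start idle. On each unit:
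\begin{itemize}
\item If idle, then with probability $1-\gamma$ run $\calP$ and remain idle. With probability $\gamma$, run $\calQ$ and begin a \emph{test} on the next unit, from the state that $\calQ$ outputs.
\item If in a test, follow the machine. At the end of the unit, become idle if the average reward of this test so far is below $\theta$.
\end{itemize}
At the end of the group, output the current state (any state if idle).

\medskip
\noindent\textbf{New player $\calP'$.} Run EXP3 with one step per group, using the group's average reward as feedback. The arms are the routines $\calT_\theta$ for $\theta\in\Theta$, and one more arm that runs $\calP$ on every unit.

\medskip
\noindent\textbf{New sampler $\calQ'$.} With probability $\frac12$, run $\calQ$ on a uniformly random unit. Otherwise run $\calT_\theta$ on a uniformly random group, with $\theta$ uniform in $\Theta$. Play arbitrarily before this call. After it, follow the machine from the returned state until the end, and output the final state.
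\end{framed}

\subsection{Analysis of one level}\label{sub:step}

\paragraph*{Proof sketch.} Take $\theta$ slightly below the trajectory's mean. Time spent in tests is then time well spent, even when the tested state is wrong. Time spent idle gives fresh chances to find the right state, and a test of the right state usually lasts to the end of the group. Both statements can fail where the trajectory's rewards fluctuate, and we charge these failures to the growth of $V$. The underlying fact, that variance adds up over scales and is bounded in total, is the one behind the local repetition lemma of \citet{FKT} and the prediction method of \citet{Drucker}.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Fix the rewards and a trajectory, and let $G',q',V'$ be the quantities for $(\calP',\calQ')$. On a unit $u$, the trajectory restricts to a trajectory. Let $\rho_u$ be its average reward there, and let $G_u,q_u,V_u$ be the quantities for $(\calP,\calQ)$ on that unit. Because rewards are oblivious, these numbers do not depend on earlier play. Write $\avg$ for the average over all $NM$ units, and set
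\[
\bar\rho:=\avg\rho_u,\qquad U:=\avg(\rho_u-\bar\rho)^2,\qquad\text{so that}\qquad V'=\avg V_u+U .
\]
Let $\theta$ be the largest element of $\Theta$ that is at most $\max\{0,\bar\rho-\eps\}$. Then $\theta\ge\bar\rho-2\eps$. Let $p_u$ be the probability that $\calT_\theta$, run on the group containing $u$, is idle at the start of $u$.

\textbf{Step 1: most units are safe.} Call $u$ \emph{safe} if, for every later unit $v$ of the same group, the mean of $\rho_{u+1},\dots,\rho_v$ is at least $\theta$.

If $u$ is unsafe, then $\theta>0$, so $\theta\le\bar\rho-\eps$. By Jensen's inequality, $u+1$ is then the left end of an interval of units on which $(\rho-\bar\rho)^2$ has mean more than $\eps^2$. Scanning from left to right, we can cover all such points $u+1$ by disjoint intervals of this kind. Their total length is at most $NM\cdot U/\eps^2$. Hence the fraction of unsafe units is at most $U/\eps^2$.

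\textbf{Step 2: the player.} EXP3 has at most $2/\gamma$ arms, so by the choice of $N$ its regret per group is at most $\gamma$. (Drawing the coins of all routines in advance makes their rewards an oblivious table.) Comparing with the arm that always runs $\calP$ gives
\begin{equation}\label{eq:plain}
G'\le\gamma+\avg G_u .
\end{equation}
Next compare with $\calT_\theta$, measuring the reward of each unit by its average. A test that lasts $i$ units was not stopped after $i-1$ units, so it earns at least $\theta(i-1)\ge\theta i-1$. An idle unit launches a test with probability $\gamma$, and has expected reward at least $\rho_u-G_u-\gamma$. Therefore
\begin{equation}\label{eq:test}
G'\le3\gamma+\avg\big[p_uG_u+(1-p_u)(\rho_u-\theta)\big].
\end{equation}
Let $\mu:=\avg(1-p_u)$ be the expected fraction of time spent in tests. We define weights $\omega_u$ and a set of \emph{bad} units in two cases.
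\begin{itemize}
\item If $\mu\le U/\eps^2$, we use~\eqref{eq:plain} and put $\omega_u:=1$. A unit is bad if it is unsafe or has $p_u<\frac12$. By Markov's inequality, the fraction with $p_u<\frac12$ is at most $2U/\eps^2$.
\item If $\mu>U/\eps^2$, we use~\eqref{eq:test} and put $\omega_u:=p_u$. A unit is bad if it is unsafe. By Cauchy--Schwarz,
\[
\avg\big[(1-p_u)(\rho_u-\theta)\big]\le2\eps\mu+\sqrt{\mu U}\le3\eps\mu\le a\mu .
\]
\end{itemize}
In both cases, applying~\eqref{eq:inv} to each unit yields
\begin{equation}\label{eq:both}
G'\le a+3\gamma+\avg\big[\omega_u(1+V_u)(Wq_u)^\alpha\big].
\end{equation}
Also in both cases, the fraction of bad units is at most $3U/\eps^2$, and every other unit is safe and satisfies $\omega_u\le(2p_u)^\alpha$.

\textbf{Step 3: the sampler.} Let $u$ be safe. With probability $\gamma p_uq_u$, the routine $\calT_\theta$ runs $\calQ$ on $u$ and obtains the trajectory's state. The ensuing test then follows the trajectory and is never stopped. In particular, these events are disjoint for different safe units of one group. Since $|\Theta|=1/\eps$,
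\[
q'\ge\frac12\avg q_u+\frac{\eps}{2N}\sum_{u\text{ safe}}\gamma p_uq_u .
\]
Put $y_u:=q_u$ for bad units and $y_u:=2Ap_uq_u$ for the others. As $\eps\gamma M\ge2A$, we get $\avg y_u\le2q'$.

\textbf{Step 4: combining the bounds.} Put $c_u:=(1+V_u)A^\alpha$ for bad units and $c_u:=1+V_u$ for the others. Then $1\le c_u\le2$, and
\[
\avg c_u\le1+\avg V_u+\frac54\cdot\frac{\eps^2}4\cdot\frac{3U}{\eps^2}\le1+V' .
\]
The term of unit $u$ in~\eqref{eq:both} is at most $c_u(Wy_u/A)^\alpha$. By H\"older's inequality,
\[
\avg[c_uy_u^\alpha]\le(\avg c_u)^{1-\alpha}(\avg c_uy_u)^\alpha\le(1+V')(4q')^\alpha .
\]
Hence $G'\le a+3\gamma+(1+V')(4Wq'/A)^\alpha$, as claimed.
\end{proof}

\subsection{Iterating the construction}\label{sub:iterate}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Choose
\[
\lambda:=2+\eps\sqrt{\log S},\quad A:=4e^\lambda,\quad
K:=\Big\lceil\frac{\log S}{\lambda}+\frac{10}{\eps^2}\log\frac1\eps\Big\rceil,\quad \gamma:=\frac\eps K .
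\]
Since $\log A\le2\lambda$ and $\log(1+\eps^2/4)\ge\eps^2/5$, we have $1/\alpha\le10\lambda/\eps^2$.

Start with length $1$, an arbitrary player, and the sampler that outputs a uniformly random state. This is a $(3\eps,S)$-pair, because $q=1/S$ and $G\le1$. Applying Lemma~\ref{lem:step} $K$ times gives a $(6\eps,W)$-pair with $W=Se^{-K\lambda}\le\eps^{1/\alpha}$. By~\eqref{eq:inv}, its player has $G\le6\eps+\frac54\eps\le8\eps$ for every trajectory.

Its length satisfies $\log\ell\le K\lambda+O(K\log(K/\eps))$. The first term is at most $\log S+O(\beta\sqrt{\log S}+\beta^2)$. The second is $O(\beta\sqrt{\log S}+\beta^2)$, because $K=O((\sqrt{\log S}+\beta)/\eps)$ and $\log(K/\eps)=O(\eps\beta)$.
\end{proof}

\section{Arbitrary classes of policies}\label{sec:classes}

We now turn to classes of $k$ policies. The problem behaves like that of a single machine with unknown state, played over only
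\[
H:=\frac Tk+\log_nT
\]
rounds. The first term is the time that can be spent on each policy separately. The second is the length of the longest action strings that can all be tried.

\begin{theorem}\label{thm:classes}
Let $k,S,n\ge2$ and $T\ge16$, and write $R=R(T,k,S,n)$.
\begin{itemize}
\item \emph{Upper bound:} If $\log k\le\sqrt T$, $H\ge16$ and $S\le H^{1-\delta}$ with $\delta\in(0,1)$, then
\[
R=O\Big(\frac{T\log\log H}{\delta\sqrt{\log H}}\Big).
\]
\item \emph{Linear lower bound:} If $S\ge16H+48$, then $R\ge T/384$.
\item \emph{Lower bound on the rate:} If $N:=\min\{n,S-4\}\ge16$, then
\[
R=\Omega\Big(T\min\Big\{1,\frac{\log N}{\log^{3/2}(T/k+\log T)}\Big\}\Big).
\]
\end{itemize}
\end{theorem}

The parameter $\delta$ may tend to zero with $H$, so the first two items place the threshold at $S=H^{1\pm o(1)}$. When $n=S=H^\tau$ for a fixed $\tau\in(0,1)$, we have $\log T\le H\log H$. The first and third items then give the rate $T/\sqrt{\log H}$, up to a factor $\log\log H$. We prove the first two items here and the third in Appendix~\ref{app:rate}.

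\subsection{Upper bound: learning over blocks}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:classes}]
Let $\eps_0:=C_0\log\log H/(\delta\sqrt{\log H})$ for a large constant $C_0$. We may assume $\eps_0\le\frac12$, since regret is at most $T$. Apply Theorem~\ref{thm:one} with $\eps:=1/\lfloor1/\eps_0\rfloor\in[\eps_0,2\eps_0]$. Then $\beta\le3\delta\sqrt{\log H}/C_0$, so $\ell\le H^{1-\delta/2}$. Moreover $\delta\log H\ge2C_0\sqrt{\log H}$ and $\eps\ge1/\sqrt{\log H}$, and hence
\[
\ell\le\eps^2H/4\le H/16 .
\]
For $\pi\in\Pi$, let $\calP_\pi$ be the algorithm that Theorem~\ref{thm:one} gives for the machine of $\pi$. Cut the game into blocks of $\ell$ rounds. Since $H\le2T$, the leftover rounds cost $O(\eps T)$. On each block, the run of $\pi$ is a trajectory of its machine. So running $\calP_\pi$ afresh on every block has regret at most $8\eps T$ against $\pi$. It remains to compete with the best of the $k$ block algorithms $\calP_\pi$.

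If $T/k\ge H/2$, run INF over them, with one step per block. This costs $O(\sqrt{k\ell T})=O(\eps T)$.

Otherwise $\log_nT\ge H/2$, so $\ell\le n^\ell\le T^{1/8}$. Regard each of the $n^\ell$ action strings $\mathbf a$ as an arm, whose reward is its average reward on the block. Regard $\pi$ as an expert whose advice $\xi^\pi(\mathbf a)$ is the probability that $\calP_\pi$ would play $\mathbf a$ on this block. The advice depends on the block's rewards and is not visible in advance. However, EXP4 uses it in only two ways:
\begin{itemize}
\item It samples an arm from a weighted mixture of the $\xi^\pi$. We do this by sampling $\pi$ according to the weights and running $\calP_\pi$.
\item It updates the weights using $\xi^\pi(\mathbf a)$ for the string $\mathbf a$ just played. This is the probability that $\calP_\pi$ chooses $\mathbf a$ when fed the rewards along $\mathbf a$, and we have observed those rewards.
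\end{itemize}
So we can run EXP4, at a cost of at most $\sqrt{2\ell Tn^\ell\log k}=O(T^{7/8})$. This is $O(\eps T)$, because $T\ge2^{H/2}$.
\end{proof}

\subsection{Two tools for the lower bounds}

\paragraph*{Proof sketch.} Each policy holds a key, which is a long string of actions. In each block, the right key gives access to one secret bit. One bit is not enough, since it is exposed as soon as it is used to earn reward. The policy therefore uses this bit to read a longer secret, and then spends that secret piece by piece. Just before spending a piece, it uses the piece to read a pad that refreshes the whole secret. To catch up, an algorithm must guess all the pieces in a row.

The first tool hides a bit behind a key. Suppose that the game has $B$ blocks, each containing a \emph{lock} of $L$ consecutive rounds. In a lock, the reward of each action in each round encodes an independent fair bit. A key $\kappa$ is a string of $L$ actions, and the \emph{secret} $y$ of a block is the parity of the bits along $\kappa$ in its lock. The rest of the block is generated from $y$ and fresh randomness, with no other dependence on $\kappa$.

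In the \emph{ideal game}, every secret is replaced by an independent fair bit. Write $\E_0$ for expectation in that game. An \emph{outcome} consists of the algorithm's coins, the lock bits it observes, the secrets, and the randomness outside the locks.

\begin{lemma}[Lock]\label{lem:lock}
If $\kappa$ is uniform on a set of at least $2B$ keys, then $\E X\ge\frac12\E_0X$ for every algorithm and every nonnegative function $X$ of the outcome.
\end{lemma}
\begin{proof}
Let $F$ be the event that in no lock does the algorithm play exactly $\kappa$. If it deviates from $\kappa$ in a lock, some bit along $\kappa$ is unobserved, so the secret is uniform given everything observed so far. Thus, for each $\kappa$, the laws of the outcome in the two games agree on $F$. In the ideal game the outcome is independent of $\kappa$, and it contains at most $B$ tried strings. Hence $\E X\ge\E_0[X\mathbf 1_F]\ge\frac12\E_0X$.
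\end{proof}

The second tool offers $2^j$ pads of $d$ bits each, of which an algorithm can read at most one. A \emph{$(d,j)$-transfer of length $m$} consists of $m$ rounds in which all rewards $r_i(a)$ are i.i.d., an action string $c(z)\in\{0,1\}^m$ for each $z\in\F_2^j$, and maps $h_1,\dots,h_m$ from rewards to $\F_2^d$. Its pads are
\[
Y_z:=\sum_{i=1}^mh_i\big(r_i(c(z)_i)\big)\in\F_2^d .
\]
We require that every action string $\mathbf a$ has an index $z(\mathbf a)$ such that, for each $z\ne z(\mathbf a)$, the pad $Y_z$ is uniform given the rewards along $\mathbf a$. This remains true when $\mathbf a$ is chosen adaptively, because the unobserved rewards are still i.i.d.

\begin{lemma}[Transfers]\label{lem:transfer}
For every $d$, there is a $(d,1)$-transfer of length $1$. For every $j\le d$, there is a $(d,j)$-transfer of length $16d$ with binary rewards.
\end{lemma}

The binary construction is a variant of the use of intersecting codes for oblivious transfer by \citet{BCS}.

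\begin{proof}
For the first claim, let rewards be uniform on $2^d$ values, identified with $\F_2^d$, and take $c(z)=z$.

For the second, let $m=16d$ and draw $g_i\in\F_2^j$ and $v_i\in\F_2^d$ independently and uniformly. Fix nonzero $e\in\F_2^j$ and nonzero $u,u'\in\F_2^d$. Each $i$ satisfies
\begin{equation}\label{eq:triple}
\langle g_i,e\rangle=\langle v_i,u\rangle=\langle v_i,u'\rangle=1
\end{equation}
with probability at least $\frac18$. Since $2^{3d}(7/8)^{16d}<1$, we can fix the vectors so that every triple $(e,u,u')$ satisfies~\eqref{eq:triple} for some $i$. Let rewards be fair bits, and put $c(z)_i:=\langle g_i,z\rangle$ and $h_i(r):=rv_i$.

Given $\mathbf a$, the pad $Y_z$ is conditionally uniform whenever $\{v_i:a_i\ne c(z)_i\}$ spans $\F_2^d$. Suppose this fails for two indices $z\ne z'$, and let $u,u'$ be nonzero vectors orthogonal to the two sets respectively. Take $i$ as in~\eqref{eq:triple} with $e=z+z'$. Then $v_i$ lies in neither set, so $c(z)_i=a_i=c(z')_i$. This contradicts $\langle g_i,e\rangle=1$.
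\end{proof}

\subsection{Linear lower bound}

We state the construction for a general transfer, since Section~\ref{sec:all} uses it again.

\begin{proposition}\label{prop:hard}
Suppose there is a $(d,j)$-transfer of length $m$, where $d\ge2$ and $j$ divides $d$. Put $w:=m+j+1$ and $b:=2^dw$. If $b\le T$ and
\begin{equation}\label{eq:keys}
2\lfloor T/b\rfloor\le\min\{k,n^{b/2}\},
\end{equation}
then some class of at most $k$ policies, each with at most $2^{j+1}b$ states, forces regret at least $jT/(128w)$. All rewards outside the transfers are binary.
\end{proposition}

\begin{proof}
\textbf{Construction.} There are $B=\lfloor T/b\rfloor$ blocks of length $b$, and leftover rounds have reward $0$. Each block is a lock of $b/2$ rounds followed by $2^{d-1}$ \emph{steps} of $w$ rounds. Fix $2B$ distinct keys, which is possible by~\eqref{eq:keys}. There is one policy $\pi_\kappa$ for each key. The adversary draws $\kappa$ uniformly and generates the rewards by simulating $\pi_\kappa$, so it is oblivious.

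In the lock, $\pi_\kappa$ plays $\kappa$ and computes the parity $y$. It then sets two registers, $x:=0\in\F_2^d$ and $z:=(y,0,\dots,0)\in\F_2^j$. View $x$ as a list of $d/j$ \emph{pieces} of $j$ bits. Each step has three parts:
\begin{enumerate}
\item A fresh transfer. The policy plays $c(z)$ and adds $Y_z$ to $x$, one summand per round.
\item $j$ \emph{payout} rounds. In the $i$th of them the policy plays the bit $z_i$. This action has reward $1$ and all others have reward $0$.
\item One round in which all actions have reward $0$ if this is the block's last step, and $1$ otherwise. On $0$, the policy returns to the start of the lock. On $1$, it moves the first piece of $x$ to the end, and copies the new first piece into $z$.
\end{enumerate}
The lock needs a position and a parity, which takes $b$ states. A step needs a position, $x$ and $z$, which takes $w2^{d+j}=2^jb$ states. The total is at most $2^{j+1}b$.

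In any round other than a payout, all actions have the same expected reward given the past. So the expected regret against $\pi_\kappa$ equals $\E X$, where $X$ is the number of payout rounds in which the algorithm earns $0$. By Lemma~\ref{lem:lock}, it suffices to bound $\E_0X$.

\textbf{What the algorithm knows in the ideal game.} Fix a block. Call a step a \emph{hit} if $z=z(\mathbf a)$, where $\mathbf a$ is the algorithm's action string in the transfer, and a \emph{miss} otherwise. For the analysis, reveal $z$ at the end of each payout, and after a hit also reveal all rewards of that transfer. Call the algorithm's coins and observations, together with these revelations, the \emph{history}. We claim:
\begin{quote}
If a step is immediately preceded by a miss and then $s<d/j$ hits, all in this block, then at its start the first $d/j-s$ pieces of $x$ are jointly uniform given the history.
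\end{quote}
After a miss, $Y_z$ is uniform given the history, $z$ and the old value of $x$. So the new $x$ is uniform, which is the case $s=0$. A hit reveals the first piece of $x$ and a reward table that is independent of $x$. The other uniform pieces are shifted by known amounts, so they remain uniform, and the rotation moves them to the front. This proves the claim by induction.

Call a step \emph{blind} if the claim applies to it. In a blind step $z$ is uniform given the history. It remains so through the transfer, whose rewards are independent of $z$. So the step is a hit with conditional probability $2^{-j}$, and in each of its payout rounds the algorithm earns $0$ with probability at least $\frac12$.

\textbf{Counting errors.} The first step of the block is a miss with probability at least $\frac12$, since $y$ is uniform. Condition on this. Every later step is blind unless some miss is followed by $d/j$ consecutive hits. A union bound over the position of that miss shows that this has probability at most $2^{d-1}(2^{-j})^{d/j}=\frac12$.

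Thus each of the $2^{d-1}-1\ge2^{d-2}$ later steps is blind with probability at least $\frac14$. It follows that $\E_0X\ge B2^{d-2}j/8$. Using $B\ge T/(2b)$,
\[
\E X\ge\frac12\cdot\frac T{2b}\cdot\frac{2^{d}j}{32}=\frac{jT}{128w}.
\]
For each algorithm, some fixed reward sequence gives at least this regret.
\end{proof}

\begin{proof}[Proof of the linear lower bound in Theorem~\ref{thm:classes}]
Use the transfer with $j=m=1$, so that $w=3$ and $b=3\cdot2^d$. Take the smallest $d\ge2$ for which~\eqref{eq:keys} holds. If $d=2$, then $b=12\le T$. Otherwise~\eqref{eq:keys} fails for $b/2$, that is,
\[
2\lfloor2T/b\rfloor>\min\{k,n^{b/4}\}\ge2 .
\]
This implies $b\le T$. It also implies that $b<4T/k$ or $n^{b/4}<T$, and hence $b\le4H$. In both cases Proposition~\ref{prop:hard} gives regret at least $T/384$, with at most $4b\le16H+48$ states.
\end{proof}

\section{The class of all finite-state policies}\label{sec:all}

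We now take two actions, binary rewards, and every policy with $S$ states.

\begin{theorem}\label{thm:all}
The following hold for all sufficiently large $T$.
\begin{itemize}
\item \emph{Upper bound:} If $2\le S\le\frac{\log T}{5\log\log T}$, then $\Rall(T,S)=O\big(T\log\log T/\sqrt{\log T}\big)$.
\item \emph{Lower bound near the threshold:} If $S\ge24\log_2T$, then $\Rall(T,S)=\Omega(T/\log\log T)$.
\item \emph{Linear lower bound:} If $\delta\in(0,1]$, $T\ge T_0(\delta)$ and $S\ge\log^{1+\delta}T$, then $\Rall(T,S)=\Omega(\delta T)$.
\end{itemize}
\end{theorem}

\begin{proof}
For the upper bound, relabel states so that the initial state is always the same. The class then has $k\le(2S^2)^S\le\sqrt T$ members. Hence $\sqrt T\le H\le2T$, and Theorem~\ref{thm:classes} applies with $\delta=\frac12$.

For the lower bounds, apply Proposition~\ref{prop:hard} with the binary transfer of Lemma~\ref{lem:transfer}, so that $w=16d+j+1\le18d$. There is no constraint on $k$, so~\eqref{eq:keys} holds whenever $b\ge2\log_2T$. The resulting regret is $\Omega(Tj/d)$.

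First take $j=1$ and the smallest $d$ with $b\ge2\log_2T$. Increasing $d\ge2$ by one multiplies $b$ by at most $3$, so $b\le6\log_2T\le T$. The policies have at most $24\log_2T$ states, and $d=O(\log\log T)$.

Next take $p=\lceil2/\delta\rceil$, $j=\lceil(\log_2\log_2T)/p\rceil$ and $d=pj$. Then $\log_2T\le2^d\le2^p\log_2T$, so $2\log_2T\le b\le T$ for large $T$. The number of states is $O_\delta((\log T)^{1+1/p}\log\log T)$, which is eventually below $\log^{1+\delta}T$. The regret is $\Omega(T/p)=\Omega(\delta T)$.
\end{proof}

\section{Conclusions}

Under bandit feedback, one can compete with $k$ finite-state policies when their number of states is polynomially below $H=T/k+\log_nT$, and in general one cannot when it exceeds a constant multiple of $H$. For the class of all policies with two actions and binary rewards, the threshold is $(\log T)^{1\pm o(1)}$ states, whereas full information allows nearly $T$.

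Two finer points are not resolved here. The thresholds are located only up to factors $H^{o(1)}$ and $(\log T)^{o(1)}$. Also, for constant $S$ and $n$ our bounds on the average regret leave the exponent of $1/\log H$ between $\frac12$ and $\frac32$.

\appendix

\section{Proof of the lower bound on the rate in Theorem~\ref{thm:classes}}\label{app:rate}

We place behind each lock an $N$-action version of the hard instance of \citet{FKT}, which builds on the multi-scale random walk of \citet{DDKP}. Actions beyond the first $N$ are exact copies of action $0$, so we may ignore them.

\paragraph*{Parameters.} Let $h=2^D$, with $D\ge1$ minimal such that
\[
2\lfloor T/(2h+2)\rfloor\le\min\{k,2^h\}.
\]
If $D>1$, minimality gives $2\lfloor T/(h+2)\rfloor>\min\{k,2^{h/2}\}\ge2$. Hence $2h+2\le T$ and $h\le2(T/k+\log_2T)$. Both bounds also hold if $D=1$. Use $B=\lfloor T/(2h+2)\rfloor$ blocks and a key drawn uniformly from $2B$ strings in $\{0,1\}^h$. Leftover rounds have reward $0$. Set
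\[
\sigma:=\frac1{8\sqrt{D+1}},\qquad \Delta:=\min\Big\{\frac14,\ \frac\sigma D\log\frac{N-2}4\Big\}.
\]

\paragraph*{Rewards.} Each block has four parts.
\begin{enumerate}
\item A reset round, in which all actions have reward $1$.
\item A lock of $h$ rounds. Its rewards lie in $(\frac34,1)$ and encode the position in the lock as well as the bit.
\item One round in which action $a$ has reward $\phi_0(a)/(4N)$. The \emph{pointers} $\phi_0(a)$ are independent uniform actions. Put $i_1:=\phi_0(y)$, where $y$ is the secret.
\item Main rounds $t=1,\dots,h$, in which action $a$ has reward $Z_t(a)/2+\phi_t(a)/(4N)$ with $Z_t(a)\in\{0,1\}$. The $\phi_t$ are independent uniform permutations of the actions, and $i_{t+1}:=\phi_t(i_t)$.
\end{enumerate}
To define the bits $Z_t(a)$, draw for each dyadic interval $J\subseteq\{1,\dots,h\}$ an independent variable $\eta_J$ with density proportional to $e^{-|\eta|/\sigma}$. Put $w_t:=\frac12+\sum_{J\ni t}\eta_J$. Given these variables and the pointers, the $Z_t(a)$ are independent with means $\clip(w_t+\Delta\mathbf 1\{a=i_t\})$, where $\clip$ is the projection onto $[0,1]$.

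\paragraph*{Policies.} The policy $\pi_\kappa$ enters the lock on reward $1$. There it needs only four states, namely its next action and the current parity, because its transition map can read the position from the reward. It has $N$ further states, one per action. It leaves the lock in the state for action $y$ and then always moves to the pointer it sees. So it has $N+4\le S$ states and plays $i_t$ in main round $t$.

Let $I_t$ indicate that the algorithm plays $i_t$. Pointers and lock rewards have the same conditional mean for all actions. The expected regret against $\pi_\kappa$ is therefore $\E X$, where $X$ is the sum, over all main rounds of all blocks, of the nonnegative terms
\[
\tfrac12(1-I_t)\big(\clip(w_t+\Delta)-\clip(w_t)\big).
\]
By Lemma~\ref{lem:lock}, we may pass to the ideal game at the cost of a factor $2$.

\paragraph*{Analysis of a block.} With probability at least $\frac12$, the algorithm does not play $y$ in part 3. Condition on this, on its coins, and on its observations so far. Then $i_1$ is uniform.

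In the main rounds, the pointer that the algorithm sees is uniform given the past. If it follows that pointer, then $I_{t+1}=I_t$. If it does not, then $I_{t+1}=0$ when $I_t=1$, while $I_{t+1}=1$ with probability $1/(N-1)$ when $I_t=0$.

Fix the observations before round $t$. They determine the actions through round $t$. Their joint probability with a pattern $(I_1,\dots,I_t)$ is $N^{-(t-1)}$ times the product of two factors. The first is the product of the initial and transition probabilities just described. The second is the probability of the observed bits under the means $\clip(w_u+\Delta I_u)$, $u<t$, averaged over $\eta$.

Let $s\le t$ be the last round in which the algorithm did not follow a pointer from a main round; round $1$ always qualifies. A possible pattern with $I_t=1$ has $I_s=\dots=I_t=1$. Replace these entries by zeros, which is an injective map on such patterns.
\begin{itemize}
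\item The first factor is multiplied by at least $N-2$.
\item The second is multiplied by at least $e^{-D\Delta/\sigma}$. Indeed, $\{s,\dots,h\}$ is a disjoint union of at most $D$ dyadic intervals, and adding $\Delta$ to their variables $\eta_J$ restores the original means. Each such shift changes the density by a factor of at most $e^{\Delta/\sigma}$.
\end{itemize}
Summing over patterns and observations gives $\Prob(I_t=1)\le e^{D\Delta/\sigma}/(N-2)\le\frac14$.

Finally, $w_t$ has variance $2\sigma^2(D+1)=\frac1{32}$, so by Chebyshev's inequality it lies in $[\frac14,\frac34]$ with probability at least $\frac12$. With probability at least $\frac14$, this happens together with $I_t=0$, and round $t$ then contributes $\Delta/2$ to $X$. The regret is therefore $\Omega(Bh\Delta)=\Omega(T\Delta)$. Since $N\ge16$ and $D=O(\log(T/k+\log T))$, this is the claimed bound. \qed

\end{document}
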